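# Linear Error Estimates for ℓ¹-Minimization in Redundant Frames without Sparsity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Haltmeier proved that ℓ¹-analysis regularization in a frame has an error proportional to the noise level, assuming sparsity, a source condition and restricted injectivity. For basic redundant frames of infinite dimensional spaces, only trivial signals are sparse. We remove the sparsity assumption. We obtain the same estimates under a weaker condition, which is also necessary if the estimates are to cover inexact minimizers. We then verify this condition, for every injective operator, on dense sets of non-sparse signals. For cycle-spinning Haar frames in any dimension, these are the step functions with jumps on the grid generated by the shifts. In one dimension, Tikhonov regularization recovers no other piecewise smooth signal at the linear rate. For oversampled Shannon frames, it recovers a finite cardinal series at the linear rate exactly when the order of decay of the series is even.**

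***Index Terms*—Inverse problems, ℓ¹-minimization, analysis prior, frames, cycle spinning, oversampling, converse results.**

## I. Introduction

Let $K\colon\mathcal U\to\mathcal V$ be a bounded linear operator between real separable Hilbert spaces. We consider the recovery of $u_\star\in\mathcal U$ from data $v_\delta$ with
$$\|Ku_\star-v_\delta\|\le\delta .\tag{I.1}$$
If $K$ has no bounded inverse, an error of order $\delta$ can be expected only for special signals. This paper studies which signals these are when the prior is the ℓ¹-norm of redundant frame coefficients.

### A. Regularization Methods

Let $\{\phi_\omega:\omega\in\Omega\}$ be a frame of $\mathcal U$ and put $R(u)=\sum_\omega|\langle\phi_\omega,u\rangle|$. We study the programs
$$\text{minimize } R(u)\quad\text{such that }\|Ku-v_\delta\|\le\delta,\tag{I.2}$$
$$\text{minimize }\|Ku-v_\delta\|^2+\alpha R(u),\qquad \alpha=C\delta,\tag{I.3}$$
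where $C>0$ is arbitrary but fixed. Haltmeier [1, Theorem III.8] bounds the error of both programs by a multiple of $\delta$ under three hypotheses.

- (H1) The signal $u_\star$ is sparse, that is, it has finitely many nonzero frame coefficients.
- (H2) We have $\sum_\omega\xi(\omega)\phi_\omega=K^T\lambda$ for some $\lambda\in\mathcal V$ and some subgradient $\xi\in\ell^2(\Omega)$ of $\|\cdot\|_1$ at these coefficients.
- (H3) For some $t\in(0,1)$, the restriction $K_{\Omega_\star}$ of $K$ to the span of the dual frame elements indexed by $\Omega_\star=\{\omega:|\xi(\omega)|>t\}$ is injective.

He asks whether these hypotheses are necessary, as they are for orthonormal bases [2].

### B. Sparsity vs Redundancy

In infinite dimensions, redundancy works against (H1). Consider cycle spinning [3], that is, the union of $m$ equispaced translates of the Haar basis. Unless $m$ is a power of two, only constants are sparse in this frame. In an oversampled Shannon frame only zero is sparse (Lemma II.1). For these frames, a theorem that assumes (H1) says nothing about nontrivial signals.

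### C. Main Results

1. Theorem III.4 gives the estimates of [1] without (H1), using a sequence $\xi$ that is merely bounded. Under (H1)–(H3) it returns the constants of [1]. Its hypothesis is necessary and sufficient for a linear estimate that covers all elements whose value in (I.3) is at most that of $u_\star$.
2. Theorem III.7 reduces this hypothesis to a null space condition for a class of signals that we call quasi-sparse. For sparse signals, (H2) and (H3) are replaced by uniqueness of the $R$-minimizing solution.
3. Theorem III.8 treats cycle spinning with any number $m$ of shifts, in any dimension. Every step function with jumps at points $k/(m2^j)$ is recovered at the linear rate for **every injective $K$**, with no source condition assumed. In dimension one, (I.3) has a linear rate at no other piecewise $C^1$ signal.
4. Theorem III.9 gives a similar classification of finite cardinal series in oversampled Shannon frames.

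In particular, the question in [1] has a negative answer already for (H1). It fails on dense sets of signals that are recovered at the linear rate.

### D. Relations to Prior Work

Linear rates for analysis penalties, assuming a range condition and restricted injectivity, appear in [1], [4], [5]. For finite frames, Zhang, Yan and Yin [6] found a condition that is equivalent to uniqueness and gives linear rates, and they showed that (H1)–(H3) imply it. For continuous convex penalties in finite dimensions, sharp minima are studied in [7], and linear rates are characterized in [8]. In our two applications $R$ is nowhere continuous.

For ℓ¹-regularization in sequence space, Flemming and Gerth [9] proved that injectivity and weak\*-to-weak continuity give a linear rate at every sparse solution. Non-injective operators are treated in [10]. The sparse case of Theorem III.7 is the expected frame counterpart of [6] and [9].

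For non-sparse solutions, the bounds in [9], [11] have the form $\inf_k(\text{$k$th coefficient tail}+\gamma_k\delta)$. This is never $O(\delta)$ when $\gamma_k\to\infty$. See [12] for Hölder rates. We know of no earlier linear rate for a compact operator and a signal with infinitely many nonzero coefficients in a wavelet or sampling frame. Theorems III.8 and III.9 are the main new results.

We use several known ideas: Bregman estimates [13], [2], the cosupport [14], and descent cones [15]. A link between translation invariant Haar shrinkage and total variation is known from [16]. The orthogonality of $\operatorname{sign}\sin\pi x$ to integrable bandlimited functions is classical in $L^1$-approximation; see [17]. The main new tool is a positive expansion of a second Haar system in the cycle-spinning frame (Lemma III.11).

## II. Notation and Preliminaries

### A. Frames

We write $h_\omega=\langle\phi_\omega,h\rangle$ and $\mathcal X=\{h\in\mathcal U:R(h)<\infty\}$. If $a$ is the lower frame bound, then $\sqrt a\,\|h\|\le R(h)$. Throughout, $u_\star\in\mathcal X$. Since $R$ is coercive and weakly lower semicontinuous, (I.2) and (I.3) have minimizers.

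For $\xi\in\ell^\infty(\Omega)$ and $\eta\in\mathcal U$, the notation $\Phi\xi=\eta$ means
$$\sum_\omega\xi(\omega)h_\omega=\langle\eta,h\rangle\qquad\text{for all }h\in\mathcal X .$$
We call $\xi$ *synthesizable* if such an $\eta$ exists. For an orthonormal basis this forces $\xi\in\ell^2$, but for a redundant frame it need not.

*Cycle-spinning frames.* Let $\mathbb T=\mathbb R/\mathbb Z$. For an arc $I$, let $\psi_I$ equal $|I|^{-1/2}$ on the first half of $I$, $-|I|^{-1/2}$ on the second half, and zero elsewhere. Its level is $j$ if $|I|=2^{-j}$.

The frame $\mathcal H_m$ consists of the translates by $r/m$, $0\le r<m$, of the Haar basis $\{1\}\cup\{\psi_I:I\text{ dyadic}\}$, with repetitions counted. The frame $\mathcal H_m^d$ of $L^2(\mathbb T^d)$ consists of all $d$-fold tensor products of elements of $\mathcal H_m$.

A *grid step function* is a finite linear combination of indicators of boxes whose corners have coordinates in $G_m=\{k/(m2^j):k\in\mathbb Z,\ j\ge0\}$. These functions are dense in $L^2(\mathbb T^d)$. A function of bounded variation on $\mathbb T$ lies in $\mathcal X$, because its coefficients of level $j$ have ℓ¹-norm $O(2^{-j/2})$. Tensor products of such functions therefore lie in $\mathcal X$ as well.

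*Shannon frames.* Let $PW$ be the space of real functions in $L^2(\mathbb R)$ with spectrum in $[-\pi,\pi]$, and let $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. For an integer $m\ge2$, the family $\mathcal S_m=\{\operatorname{sinc}(\cdot-k/m):k\in\mathbb Z\}$ is a tight frame of $PW$ with $h_k=h(k/m)$. The series
$$F_h(s)=\sum_kh(k/m)e^{-isk/m}\tag{II.1}$$
equals $m\hat h(s)$ almost everywhere on $[-\pi m,\pi m]$. Hence it vanishes almost everywhere on $\pi\le|s|\le\pi m$.

**Lemma II.1.** *If $m$ is not a power of two, only constants are sparse in $\mathcal H_m^d$. For every $m\ge2$, only zero is sparse in $\mathcal S_m$.*

*Proof:* Let $W$ be the space of dyadic step functions and $W'$ its translate by $1/m$. Since $1/m$ is not dyadic, $W\cap W'$ consists of the constants. A sparse signal lies in $W^{\otimes d}\cap W'^{\otimes d}=(W\cap W')^{\otimes d}$.

If $h\in PW$ is sparse, then $F_h$ is a trigonometric polynomial that vanishes on an interval. ∎

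### B. Subdifferential and Bregman Distance

Let $\Lambda=\{\omega:(u_\star)_\omega=0\}$. A *sign sequence* is a sequence $\xi$ with $|\xi|\le1$ and $\xi(\omega)=\operatorname{sign}(u_\star)_\omega$ for $\omega\notin\Lambda$. By dominated convergence, the directional derivative of $R$ at $u_\star$ in the direction $h\in\mathcal X$ is
$$R'(h)=\sum_{\omega\notin\Lambda}\operatorname{sign}\big((u_\star)_\omega\big)h_\omega+\sum_{\omega\in\Lambda}|h_\omega| .$$
We set
$$\mathcal C=\{h\in\mathcal X:R'(h)\le0\},\qquad D_\xi(h)=\sum_{\omega\in\Lambda}\big(|h_\omega|-\xi(\omega)h_\omega\big).$$
The closure of the convex cone $\mathcal C$ in $\mathcal U$ is denoted by $\overline{\mathcal C}$.

**Lemma II.2.** *We have $\eta\in\partial R(u_\star)$ if and only if $\Phi\xi=\eta$ for some sign sequence $\xi$. In that case, for all $h\in\mathcal X$,*
$$0\le D_\xi(h)=R'(h)-\langle\eta,h\rangle\le R(u_\star+h)-R(u_\star)-\langle\eta,h\rangle .\tag{II.2}$$

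*Proof:* The functional $R$ is a norm on $\mathcal X$. So $\eta\in\partial R(u_\star)$ means that $|\langle\eta,h\rangle|\le R(h)$ on $\mathcal X$ and $\langle\eta,u_\star\rangle=R(u_\star)$. By the Hahn–Banach theorem in $\ell^1(\Omega)$, the first property means that $\Phi\xi=\eta$ for some $|\xi|\le1$. The second then says that $\xi$ is a sign sequence. The definitions and convexity give (II.2). ∎

The right side of (II.2) is the Bregman distance, and $D_\xi$ is its part on $\Lambda$.

## III. ℓ¹-Analysis Regularization

We call $u$ *admissible* for (I.2) or (I.3) if it is feasible and its objective value does not exceed that of $u_\star$. Every minimizer is admissible.

A program has a *linear rate* at $u_\star$ if there are $c,\delta_0>0$ such that $\|u-u_\star\|\le c\delta$ for all $\delta\le\delta_0$, all data satisfying (I.1), and all minimizers $u$. The rate is *robust* if this holds for all admissible $u$.

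### A. Error Estimates in the Bregman Distance

The first lemma is the estimate of [13], [2], stated for admissible elements.

**Lemma III.1.** *Let $\Phi\xi=K^T\lambda$ for a sign sequence $\xi$, and write $h=u-u_\star$.*

1. *If $u$ is admissible for (I.2), then $\|Kh\|\le2\delta$ and $D_\xi(h)\le2\|\lambda\|\delta$.*
2. *If $u$ is admissible for (I.3), then $\|Kh\|\le2\delta+\alpha\|\lambda\|$ and $D_\xi(h)\le(\delta+\alpha\|\lambda\|/2)^2/\alpha$.*

*Proof:* Item 1 follows from (II.2) and $R(u)\le R(u_\star)$. For Item 2 put $r=\|Ku-v_\delta\|$, so that $\|Kh\|\le r+\delta$. Admissibility and (II.2) give $r^2+\alpha D_\xi(h)\le\delta^2+\alpha\|\lambda\|(r+\delta)$. This can be rewritten as
$$(r-\alpha\|\lambda\|/2)^2+\alpha D_\xi(h)\le(\delta+\alpha\|\lambda\|/2)^2,$$
which implies both claims. ∎

For (I.3), the next argument is that of [2].

**Lemma III.2.** *Suppose that (I.3) has a linear rate at $u_\star$, or that $K$ is compact and (I.2) has one. Then $K^T\lambda\in\partial R(u_\star)$ for some $\lambda\in\mathcal V$.*

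*Proof:* Let $u_\delta$ be minimizers for the data $v_\delta=Ku_\star$. The elements $e_\delta=K(u_\star-u_\delta)/\delta$ are bounded as $\delta\to0$. Optimality gives $\mu_\delta K^Te_\delta\in\partial R(u_\delta)$. For (I.3), $\mu_\delta=2/C$. For (I.2), the multiplier $\mu_\delta\ge0$ exists because $u_\star$ is strictly feasible, and $\|e_\delta\|=1$ whenever $\mu_\delta>0$.

Suppose $\mu_\delta$ is bounded along a sequence $\delta\to0$, and let $\lambda$ be a weak cluster point of $\mu_\delta e_\delta$. Since $u_\delta\to u_\star$ in norm, the subgradient inequality passes to the limit and gives the claim.

Otherwise we are in the case (I.2) and $\mu_\delta\to\infty$. Since $K$ is compact, a subsequence of $e_\delta$ converges to a unit vector $e$ in the closure of $K\mathcal X$. But $|\langle e_\delta,Kh\rangle|\le R(h)/\mu_\delta\to0$ for every $h\in\mathcal X$. Thus $e\perp K\mathcal X$, a contradiction. ∎

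### B. Main Error Estimates

**Assumption III.3.** *There are a sign sequence $\xi$, an element $\lambda\in\mathcal V$ and constants $A,B\ge0$ such that $\Phi\xi=K^T\lambda$ and*
$$\|h\|\le A\|Kh\|+B\,D_\xi(h)\qquad\text{for all }h\in\mathcal X.\tag{III.1}$$

**Theorem III.4.** *For every frame and every $u_\star\in\mathcal X$, the following hold.*

1. *Under Assumption III.3, for every $\delta>0$, admissible elements of (I.2) and (I.3) satisfy $\|u-u_\star\|\le c_1\delta$ and $\|u-u_\star\|\le c_2\delta$, respectively, where*
$$c_1=2(A+B\|\lambda\|),\qquad c_2=A(2+C\|\lambda\|)+B\,\frac{(1+C\|\lambda\|/2)^2}{C}.$$
2. *Conversely, Assumption III.3 holds if (I.3) has a robust linear rate at $u_\star$, or if $K$ is compact and (I.2) has one.*

**Remark III.5.** Assume (H1)–(H3). Split the dual frame expansion of $h$ as $h'+h''$, where $h'$ is the sum over $\Omega_\star$. Then
$$\|h''\|\le\frac{D_\xi(h)}{\sqrt a\,(1-t)},\qquad\|h'\|\le\|K_{\Omega_\star}^{-1}\|\big(\|Kh\|+\|K\|\|h''\|\big).$$
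So (III.1) holds with $A=\|K_{\Omega_\star}^{-1}\|$ and $B=(1+A\|K\|)/(\sqrt a(1-t))$. With these values, $c_1$ and $c_2$ are the constants of [1].

The word "robust" cannot be dropped from Item 2. Take the frame $\{2^{-k}(1/k,\pm1):k\ge1\}$ of $\mathbb R^2$, the operator $K(x,y)=x$, and $u_\star=(1,0)$. Then $R(x,y)=\sum_k2^{1-k}\max(|x|/k,|y|)$. All minimizers have $y=0$, so the rate is linear. Yet $\Lambda=\emptyset$, so (III.1) fails.

The following property does not involve $K$.

**Definition III.6.** The signal $u_\star\in\mathcal X$ is *quasi-sparse* if there are a synthesizable sign sequence $\xi$, constants $t\in[0,1)$ and $B_0\ge0$, and a bounded finite rank operator $P$ such that
$$\|h\|\le B_0\sum_{|\xi(\omega)|\le t}|h_\omega|+\|Ph\|\qquad\text{for all }h\in\mathcal X.\tag{III.2}$$

Sparse signals are quasi-sparse: take $\xi=0$ on $\Lambda$, $t=0$, $B_0=a^{-1/2}$ and $Ph=a^{-1/2}(h_\omega)_{\omega\notin\Lambda}$.

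**Theorem III.7.** *Let $u_\star$ be quasi-sparse.*

1. *Assumption III.3 holds if and only if $\operatorname{Ker}K\cap\overline{\mathcal C}=\{0\}$. In particular, it holds for every injective $K$.*
2. *Let $K$ be injective, and let $\Pi_k$ be orthogonal projections of $\mathcal V$ that converge strongly to the identity. Then Assumption III.3 holds for $\Pi_kK$ for all large $k$. Thus finitely many measurements suffice.*
3. *If $u_\star$ is sparse, then each of (I.2) and (I.3) has a linear rate if and only if $u_\star$ is the unique minimizer of $R$ on $\{u:Ku=Ku_\star\}$.*

The next two theorems show that quasi-sparse signals can be dense even when all sparse signals are trivial. Their negative parts concern exact minimizers.

**Theorem III.8.** *Consider the frame $\mathcal H_m^d$, where $m,d\ge1$.*

1. *Every grid step function $u_\star$ is quasi-sparse. If $K$ is injective, all admissible elements of (I.2) and (I.3) satisfy*
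$$\|u-u_\star\|\le R(u-u_\star)\le c\,\delta\qquad\text{for all }\delta>0 .$$
*For given $K$, $C$ and $J$, one constant $c$ serves all step functions on the grid of mesh $1/(m2^J)$.*
2. *Let $d=1$, and let $u_\star$ be piecewise $C^1$ but not a grid step function. Then (I.3) has no linear rate at $u_\star$ for any $K$, and (I.2) has none for any compact $K$.*

Here piecewise $C^1$ means that there are finitely many pieces, each $C^1$ up to its endpoints.

A nonzero finite cardinal series $u_\star=\sum_{l\in\mathbb Z}c_l\operatorname{sinc}(\cdot-l)$ equals $\sin(\pi x)\rho(x)$ for a rational function $\rho$. We have $\rho(x)\sim\kappa x^{-r}$ as $|x|\to\infty$, with $\kappa\ne0$, and we call the integer $r$ the *order* of $u_\star$. For the frame $\mathcal S_m$, $u_\star\in\mathcal X$ exactly when $r\ge2$. Order two means that $\sum(-1)^lc_l=0\ne\sum(-1)^l\,l\,c_l$, so the series of order two are dense in $PW$.

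**Theorem III.9.** *Consider the frame $\mathcal S_m$, where $m\ge2$. Let $u_\star$ be a finite cardinal series of order $r\ge2$.*

1. *If $r$ is even, then $u_\star$ is quasi-sparse. Hence both programs have a robust linear rate for every injective $K$.*
2. *If $r$ is odd, then (I.3) has no linear rate at $u_\star$ for any $K$, and (I.2) has none for any compact $K$.*

### C. Proofs of Theorems III.4 and III.7

**Lemma III.10.** *Suppose that $K^T\lambda\in\partial R(u_\star)$, and that $\|h\|\le c\|Kh\|$ whenever $R'(h)<0$. Then Assumption III.3 holds.*

*Proof:* If $u_\star=0$, the assumption holds with $\xi=0$, $\lambda=0$, $A=0$ and $B=a^{-1/2}$. Otherwise take $\xi$ from Lemma II.2. Let $h\in\mathcal X$ and $\tau>\max(R'(h),0)/R(u_\star)$. Then $R'(h-\tau u_\star)=R'(h)-\tau R(u_\star)<0$, and therefore
$$\|h\|\le c\|Kh\|+\tau\big(\|u_\star\|+c\|Ku_\star\|\big).$$
By (II.2), $R'(h)\le D_\xi(h)+\|\lambda\|\|Kh\|$. Letting $\tau$ decrease to its lower bound gives (III.1) with $B=(\|u_\star\|+c\|Ku_\star\|)/R(u_\star)$ and $A=c+B\|\lambda\|$. ∎

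*Proof of Theorem III.4.* For Item 1, insert Lemma III.1 into (III.1).

For Item 2, let $R'(h)<0$. For small $\tau>0$ we have $\tau\|Kh\|<\delta_0$, and $u=u_\star+\tau h$ satisfies $R(u)\le R(u_\star)$. With the data $v_\delta=Ku$, this $u$ is admissible for both programs whenever $\tau\|Kh\|<\delta\le\delta_0$. Hence $\|h\|\le c\|Kh\|$. Lemmas III.2 and III.10 complete the proof. ∎

*Proof of Theorem III.7.* *Item 1.* Under Assumption III.3, (II.2) gives $\|h\|\le(A+B\|\lambda\|)\|Kh\|$ on $\mathcal C$, and hence on $\overline{\mathcal C}$. So the intersection is trivial.

For the converse, take $\xi$ from Definition III.6 and $\eta$ with $\Phi\xi=\eta$. For $h\in\mathcal C$,
$$(1-t)\sum_{|\xi(\omega)|\le t}|h_\omega|\le D_\xi(h)\le-\langle\eta,h\rangle .$$
By (III.2) and continuity,
$$\|h\|\le\frac{B_0}{1-t}|\langle\eta,h\rangle|+\|Ph\|\qquad\text{for }h\in\overline{\mathcal C}.\tag{III.3}$$
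The right side is weakly continuous, and $\overline{\mathcal C}$ is weakly closed. So every weak limit of unit vectors of $\overline{\mathcal C}$ is a nonzero element of $\overline{\mathcal C}$.

If $\operatorname{Ker}K\cap\overline{\mathcal C}=\{0\}$, it follows that $\|h\|\le c\|Kh\|$ on $\overline{\mathcal C}$ for some $c$. Since $R'(h)\ge\langle\eta,h\rangle$, and $R'>0$ outside $\mathcal C$, we obtain
$$-c\|\eta\|\,\|Kh\|\le R'(h)\qquad\text{for all }h\in\mathcal X .$$
The left side is superlinear and the right side is sublinear. The Hahn–Banach sandwich theorem gives a linear functional $f$ on $\mathcal X$ between them. Since $|f(h)|\le c\|\eta\|\|Kh\|$, we have $f(h)=\langle\lambda,Kh\rangle$ for some $\lambda\in\mathcal V$. Since $f\le R'$, we have $K^T\lambda\in\partial R(u_\star)$. Now apply Lemma III.10.

*Item 2.* Otherwise there are unit vectors $h^k\in\overline{\mathcal C}\cap\operatorname{Ker}\Pi_kK$ for infinitely many $k$. By (III.3), a subsequence has a weak limit $h\ne0$. For every $v\in\mathcal V$,
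$$\langle Kh,v\rangle=\lim\,\langle Kh^k,v-\Pi_kv\rangle=0,$$
which contradicts injectivity.

*Item 3.* For sparse $u_\star$, Fatou's lemma shows that $\mathcal C$ is closed. Suppose first that $\operatorname{Ker}K\cap\mathcal C=\{0\}$. Then both rates are linear by Item 1. Uniqueness holds because $R(u)\le R(u_\star)$ implies $u-u_\star\in\mathcal C$.

Suppose next that $0\ne h\in\operatorname{Ker}K\cap\mathcal C$. There is $\tau>0$ such that, for all $u$ near $u_\star$, the coefficients of $u$ and of $u+\tau h$ have the signs of those of $u_\star$ on the finite set $\Omega\setminus\Lambda$. For such $u$,
$$R(u+\tau h)\le R(u)+\tau R'(h)\le R(u).$$
Taking $u=u_\star$ shows that $u_\star$ is not the unique minimizer. If $u$ is a minimizer of either program near $u_\star$, then $u+\tau h$ is a second minimizer at a fixed distance from it. This excludes a linear rate. ∎

### D. Proof of Theorem III.8

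We first work in dimension one. Write $m=2^pn$ with $n$ odd. For $\omega=(j,k)$ with $j\ge p$ and $0\le k<n2^j$, put
$$x_\omega=\frac{k}{n2^j},\qquad I_\omega=x_\omega+[0,2^{-j}),\qquad Q_\omega=x_\omega+[0,2^{-j}/n),$$
$$\psi_\omega=\psi_{I_\omega},\qquad\chi_\omega=n^{-1/2}\psi_{Q_\omega}.$$
The elements of $\mathcal H_m$ of level $j\ge p$ are the $\psi_{j,k}$, each occurring $2^p$ times. Let $V_j$ be the space of functions that are constant on each cell $Q_{j,k}$. Then $\{\sqrt n\,\chi_{j,k}:j\ge N\}$ is an orthonormal basis of $V_N^\perp$.

We use two elementary facts:
$$\sum_k\psi_{j,k}=\sum_k\chi_{j,k},\tag{III.4}$$
$$R(\chi_\nu)\le18m .\tag{III.5}$$

To see (III.4), consider a point at relative position $s\in[0,1)$ in a cell of level $j$. It lies in $n$ arcs of that level, at the relative positions $(i+s)/n$, $0\le i<n$. Since $n$ is odd, the corresponding signs add up to $1$ if $s<1/2$ and to $-1$ otherwise.

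For (III.5), let $\nu=(j,k)$. In each of the $m$ bases, at most three wavelets of level $i$ are not orthogonal to $\chi_\nu$. Each such inner product has modulus at most $2^{-|i-j|/2}$. Finally, $3\sum_{i\in\mathbb Z}2^{-|i|/2}<18$.

In the next lemma it is essential that the constant is smaller than $2$.

**Lemma III.11.** *Let $n\ge3$. There are numbers $w_{\nu\omega}\ge0$, vanishing unless $I_\omega\subset Q_\nu$, such that*
$$\chi_\nu=\sum_\omega w_{\nu\omega}\psi_\omega\quad\text{for every }\nu,\qquad\sum_\nu w_{\nu\omega}\le1.97\quad\text{for every }\omega .$$
*The first series converges absolutely in $L^2$.*

*Proof:* *Construction.* Put $L=1/n$. Let $\beta$ be the power of $1/2$ in $(L/2,L)$, and put $\sigma=L/(4\beta-2L)$. Define
$$g=\mathbf 1_{[0,L/2)}-\sigma\mathbf 1_{[L-\beta,\beta)} .$$
Almost everywhere,
$$g(x)-g(L-x)=\mathbf 1_{[0,L/2)}(x)-\mathbf 1_{[L/2,L)}(x).\tag{III.6}$$

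The function $g$ has mean zero and is supported in the dyadic interval $[0,\beta)$. Inside that interval it has exactly two jumps, both downward: one of size $\sigma$ at $L-\beta$, and one of size $1$ at $L/2$. A unit downward jump at $z\in I$ contributes $|I|^{-1/2}\operatorname{dist}(z,\partial I)$ to the coefficient of $\psi_I$. So $g$ is a nonnegative combination of the $\psi_I$ with dyadic $I\subset[0,\beta)$.

Let $M_i$ be the sum of those coefficients for which $|I|=2^{-i}\beta$, and put $y=2-L/\beta\in(0,1)$. Then
$$M:=\sum_{i\ge0}M_i=\sqrt\beta\,\Big(\sigma T(y)+T\big(L/(2\beta)\big)\Big),\qquad T(x):=\sum_{i\ge0}2^{-i/2}\operatorname{dist}(2^ix,\mathbb Z).$$
Here we used $T((L-\beta)/\beta)=T(1-y)=T(y)$. The function $-g(L-\cdot)$ has the same coefficients on the reflected intervals $L-I$.

For $\nu=(j,k)$, apply the isometry $f\mapsto2^{j/2}f(2^j(\cdot-x_\nu))$ to (III.6). This expands $\chi_\nu$ with nonnegative coefficients of total sum $2M$. All intervals that occur are arcs $I_\omega\subset Q_\nu$. Those coming from $g$ have endpoints that differ from $x_\nu$ by dyadic numbers. Those coming from the reflection do not, because $L$ is not dyadic. Hence no arc occurs twice.

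Now fix $\omega$. For each $j$, at most one cell $Q_\nu$ of level $j$ contains $I_\omega$. Its coefficient $w_{\nu\omega}$ vanishes unless $|I_\omega|=2^{-j-i}\beta$ for some $i\ge0$, and then it is at most $M_i$. Thus $\sum_\nu w_{\nu\omega}\le M$.

*Bounds for $T$.* We have $T\le\tau:=(2+\sqrt2)/3<1.14$. This bound for the Takagi–Landsberg function is known [18], and we include a proof. The numbers $d_i=\operatorname{dist}(2^ix,\mathbb Z)$ satisfy $d_i+d_{i+1}/2\le1/2$. Put $q_0=1$ and $q_i=2^{-i/2}-q_{i-1}/2$. By induction $0\le q_i\le2^{-i/2}$, and $\frac32\sum q_i=2+\sqrt2$. Hence $T(x)=\sum q_i(d_i+d_{i+1}/2)\le\tau$.

We also have $T(y)\le3.37\sqrt y$. For $y\ge1/3$ this follows from $T\le\tau$. For $y<1/3$, choose $l$ such that $z=2^ly\in[1/3,2/3]$. Then
$$T(y)\le y\sum_{i<l}2^{i/2}+2^{-l/2}\tau\le\sqrt y\,\big((1+\sqrt2)\sqrt z+\tau/\sqrt z\big).$$
The last factor is convex in $\sqrt z$ and equals $3.365\ldots$ at both endpoints.

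*Bound for $M$.* The number $2n-1/\beta$ is a positive even integer, so $2\beta-L\ge2\beta/n>L^2$. Therefore
$$\sigma^2\beta y=\frac{L^2}{4(2\beta-L)}<\frac14 .$$
If $n\ge9$, then $\beta\le1/16$, and $M\le3.37/2+1.14/4=1.97$. For $n=3,5,7$, the pair $(\beta,\sigma)$ equals $(1/4,1)$, $(1/8,2)$ and $(1/8,2/3)$, respectively. In these cases $M\le1.14\sqrt\beta\,(1+\sigma)<1.21$. ∎

Let $n\ge3$, fix $J\ge p$, and let $\Gamma=\{k/(n2^J)\}\subset\mathbb T$ be the set of nodes of $V_J$. For $z\in\Gamma$, choose Lipschitz functions $\theta_z\colon\mathbb T\to[0,1]$ with disjoint closed supports and with $\theta_z=1$ near $z$. Take $N\ge J$ so large that:

- $\theta_z=1$ within distance $2^{1-N}$ of $z$;
- the supports are more than $2^{1-N}$ apart;
- each $\theta_z$ varies by at most $1/200$ on arcs of length $2^{-N}$.

Let $F$ be the set of indices of level at least $N$, and put
$$S_z=\{\omega\in F:z\text{ is interior to }I_\omega\},\qquad Z=F\setminus\bigcup_{z\in\Gamma}S_z .$$
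If $\nu\in F$ and $w_{\nu\omega}>0$, then $\omega\in Z$, because $Q_\nu$ has no point of $\Gamma$ in its interior. Let $E$ be the orthogonal projection onto $V_N$. Lemma III.11 and (III.5) give, for $h\in\mathcal X$,
$$\sum_{\nu\in F}|\langle\chi_\nu,h\rangle|\le2\sum_{\omega\in Z}|h_\omega|,\qquad R(h-Eh)\le36mn\sum_{\omega\in Z}|h_\omega| .\tag{III.7}$$

We regard a sequence on $F$ as a sequence on the whole frame by giving all copies of $\psi_\omega$ the same value, and the remaining elements the value zero.

**Lemma III.12.** *Let $\varepsilon=1/(3600mn)$. There are synthesizable sequences $\xi_z$ on $F$, $z\in\Gamma$, with disjoint supports, such that $\xi_z=1$ on $S_z$ and $|\xi_z|\le1-\varepsilon$ elsewhere.*

*Proof:* Fix $z$ and write $\theta=\theta_z$. For $\nu,\omega\in F$, define
$$c_\nu=n\sum_{\omega'\in S_z}\langle\psi_{\omega'},\chi_\nu\rangle,\qquad b_\nu=(1-\varepsilon)\theta(x_\nu)+\varepsilon c_\nu,$$
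$$\xi_z(\omega)=(1-\varepsilon)\theta(x_\omega)+\varepsilon\mathbf 1_{S_z}(\omega)-\sum_{\nu\in F}b_\nu w_{\nu\omega}.$$

*Size.* By (III.5), $\varepsilon|c_\nu|\le1/200$. If $c_\nu\ne0$, then $x_\nu$ is within $2^{1-N}$ of $z$, so $\theta(x_\nu)=1$. Hence $b_\nu\ge0$, and $b_\nu=0$ whenever $\theta(x_\nu)=0$. It follows that $\xi_z(\omega)=0$ unless $x_\omega$ is within $2^{-N}$ of the support of $\theta$. So the sequences $\xi_z$ have disjoint supports.

On $S_z$ the last sum vanishes and $\xi_z=1$. Elsewhere $\xi_z\le1-\varepsilon$. If $w_{\nu\omega}>0$, then $b_\nu\le(1-\varepsilon)\theta(x_\omega)+1/100$. By Lemma III.11,
$$\xi_z(\omega)\ge-0.97(1-\varepsilon)\theta(x_\omega)-0.0197>-0.99>-(1-\varepsilon).$$

*Synthesis.* Let $h\in\mathcal X$. The following sums converge absolutely by (III.5) and (III.7), and Lemma III.11 gives
$$\sum_{\omega\in F}\xi_z(\omega)h_\omega=(1-\varepsilon)\sum_{j\ge N}\langle e_j,h\rangle+\varepsilon\Big(\sum_{\omega\in S_z}h_\omega-\sum_{\nu\in F}c_\nu\langle\chi_\nu,h\rangle\Big),$$
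where $e_j=\sum_k\theta(x_{j,k})(\psi_{j,k}-\chi_{j,k})$.

By (III.4), we may replace $\theta(x_{j,k})$ by $\theta(x_{j,k})-\theta(x)$ when evaluating $e_j(x)$. Hence $\|e_j\|_\infty\le(n+1)\operatorname{Lip}(\theta)\,2^{-j/2}$, and $\sum_je_j$ converges in $L^2$.

Since $h-Eh=n\sum_{\nu\in F}\langle\chi_\nu,h\rangle\chi_\nu$, the bracket equals $\sum_{\omega\in S_z}\langle\psi_\omega,Eh\rangle$. This is a linear function of $Eh$, which lies in the finite dimensional space $V_N\subset\mathcal X$. Both terms are therefore bounded by a multiple of $\|h\|$, and $\xi_z$ is synthesizable. ∎

*Proof of Item 1.* Choose $J\ge p$ such that $u_\star\in V_J^{\otimes d}$, and suppose first that $n\ge3$.

*Slices.* Testing $h\in\mathcal X$ against frame elements in all variables but one gives functions of the remaining variable, which we call slices. The one-dimensional $R$-norms of these slices add up to $R(h)$.

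A tensor product of synthesizable sequences is synthesizable. Indeed, let $\Phi\xi_1=\eta_1$. Summing the coefficients of $h$ against $\xi_1$ over the first index gives, slice by slice, the coefficients of $\tilde h=\int\eta_1(x_1)h(x_1,\cdot)\,dx_1$. We have $R(\tilde h)\le\|\eta_1\|R(h)$, so induction on $d$ applies.

*The sign sequence.* Partition the one-dimensional indices outside $Z$ into finitely many classes $\gamma$, each with a sequence $\xi_\gamma$. Each $S_z$ is a class, with sequence $\xi_z$. Each frame element not indexed by $F$ forms its own class, with the corresponding unit sequence. These sequences are synthesizable and have disjoint supports.

Let $f\in V_J$. For $\omega\in Z$ we have $f_\omega=0$. For $\omega\in S_z$, the coefficient $f_\omega$ equals $f(z-)-f(z+)$ times a positive factor that does not depend on $f$.

Consequently, the coefficients of $u_\star$ vanish on the set $Z_d$ of indices with at least one component in $Z$. On each product $\gamma_1\times\dots\times\gamma_d$ of classes they have a constant sign $s(\gamma_1,\dots,\gamma_d)\in\{0,\pm1\}$. Hence
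$$\xi=\sum_{\gamma_1,\dots,\gamma_d}s(\gamma_1,\dots,\gamma_d)\,\xi_{\gamma_1}\otimes\dots\otimes\xi_{\gamma_d}$$
is a synthesizable sign sequence, and $|\xi|\le t:=1-\varepsilon$ on $Z_d$.

*Quasi-sparsity.* Let $E_i$ denote $E$ acting in the $i$th variable. Applying (III.7) to slices gives
$$R(h-E_ih)\le36mn\sum_{\omega\in Z_d}|h_\omega|,\qquad R(E_ih)\le(1+36mn)R(h).$$
Put $P=E_1\cdots E_d$. Since $\mathrm{Id}-P=\sum_iE_1\cdots E_{i-1}(\mathrm{Id}-E_i)$, there is $B_0$ such that
$$\|h-Ph\|\le R(h-Ph)\le B_0\sum_{\omega\in Z_d}|h_\omega| .$$
This proves (III.2). The range of $P$ is a finite dimensional subspace of $\mathcal X$, so we also obtain
$$R(h)\le c'\big(D_\xi(h)+\|h\|\big)\qquad\text{for }h\in\mathcal X.\tag{III.8}$$
If $n=1$, then $u_\star$ is sparse, and (III.2) and (III.8) hold with $\xi=0$ on $\Lambda$.

*The error estimate.* Let $K$ be injective, let $u$ be admissible, and put $h=u-u_\star$. Theorems III.7 and III.4 give $\|h\|\le\max(c_1,c_2)\delta$. Admissibility gives $R(u)-R(u_\star)\le\delta/C$. With $\Phi\xi=\eta$, (II.2) then yields $D_\xi(h)\le\delta/C+\|\eta\|\|h\|$. Now (III.8) shows that $R(h)\le c\delta$.

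Assumption III.3 and (III.8) involve $u_\star$ only through the signs of its coefficients. Only finitely many sign patterns occur in $V_J^{\otimes d}$, so $c$ can be chosen uniformly on this space. ∎

*Proof of Item 2.* By Lemma III.2 it suffices to show that $\partial R(u_\star)=\emptyset$.

If $u_\star'$ is nonzero at an interior point of some piece, let $z$ be such a point. Otherwise $u_\star$ is a step function, and we let $z\notin G_m$ be one of its jumps. Replacing $u_\star$ by $-u_\star$ if necessary, we may assume that it is nonincreasing near $z$.

For large $N$, let $Q$ be the cell of level $N$ that contains $z$. Put
$$h=\Big(\frac1{|Q|}\int_Qu_\star-u_\star\Big)\mathbf 1_Q\ne0 .$$
Frame elements of level below $N$ are constant on $Q$, so they are orthogonal to $h$, as are the constants. Both $u_\star$ and $u_\star+h$ are nonincreasing on a fixed neighborhood of $z$. Their coefficients on arcs of level at least $N$ that meet $Q$ are therefore nonnegative. By (III.4),
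$$R(u_\star+h)-R(u_\star)=2^p\sum_{j\ge N}\sum_k\langle\psi_{j,k},h\rangle=2^p\sum_{j\ge N}\sum_k\langle\chi_{j,k},h\rangle\le-n^{-1/2}\|h\| .$$
In the last step we used that $h\in V_N^\perp$ and that every term is nonpositive, since $h$ is nondecreasing on $Q$.

A subgradient $\eta$ would thus satisfy $\|\eta\|_{L^2(Q)}\ge n^{-1/2}$ for all large $N$. This is impossible because $|Q|\to0$. ∎

### E. Proof of Theorem III.9

We may assume that $\kappa>0$. Put $s(k)=\operatorname{sign}\sin(\pi k/m)$ and $\xi(k)=\operatorname{sign}u_\star(k/m)$, with $\operatorname{sign}0=0$. Then $\xi(k)=s(k)(\operatorname{sign}k)^r$ for all but finitely many $k$.

*Proof of Item 1.* Since $s(k+m)=-s(k)$, the sequence $s$ is a linear combination of the sequences $e^{-i\pi lk/m}$ with $l$ odd and $|l|\le m$. For $h\in\mathcal X$, the function $F_h$ in (II.1) is continuous. It therefore vanishes at all these points $\pi l$, including $\pm\pi$. Hence $\Phi s=0$.

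For even $r$, the sequence $\xi-s$ has finite support, so $\xi$ is synthesizable. Moreover, $\|h\|^2=\sum_{l\in\mathbb Z}h(l)^2$, and $\xi(ml)=0$ whenever $c_l=0$. Thus (III.2) holds with $t=0$, $B_0=1$ and $Ph=(h(l))_{c_l\ne0}$. Theorems III.7 and III.4 give the rates. ∎

*Proof of Item 2.* For integers $N\ge1$, let
$$h^N(x)=\sin(\pi x)\Big(\frac1{x-N}-\frac1x\Big).$$
Then $h^N\in\mathcal X$ and $\|h^N\|_\infty\le\|h^N\|=\pi\sqrt2$. The function $h^N$ is nonzero at only two integers. For odd $r$ it follows that
$$R'(h^N)=\sum_k(\operatorname{sign}k)\,s(k)\,h^N(k/m)+O(1).$$
On each coset $i/m+\mathbb Z$, $0<i<m$, the sum telescopes. We obtain
$$R'(h^N)=-2\sum_{i=1}^{m-1}\sin\frac{\pi i}m\sum_{l=1}^N\frac1{l-i/m}+O(1)\longrightarrow-\infty .$$
A subgradient $\eta$ would give $R'(h^N)\ge-\pi\sqrt2\,\|\eta\|$. Hence $\partial R(u_\star)=\emptyset$, and Lemma III.2 applies. ∎

## IV. Conclusion

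In an orthonormal basis, a linear rate for (I.3) forces sparsity. In a redundant frame it does not, because infinitely many signs can cancel under synthesis. Allowing bounded sign sequences extends the theorem of [1] to an exact characterization of robust linear rates. For cycle-spinning and oversampled Shannon frames, it yields linear rates on dense sets of signals for every injective operator.

Our classifications cover piecewise $C^1$ signals in one dimension and finite cardinal series. We have not classified all signals with a linear rate in these frames. The constants in Theorems III.7–III.9 come from a compactness argument and are not explicit. It also remains open whether Lemma III.11 has a counterpart for smoother wavelets.
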